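# PRIMAL OPTIMISM AT THE OPTIMAL PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online linear optimization with two kinds of advice: dual hints $h_t$ for the gradients $g_t$, and primal hints $v_t$ for the comparison point $u$. On a bounded domain, we give an algorithm with regret $(1+o(1))\sqrt{V\log T}+O(\log T)$, where $V=\sum_t\|g_t-h_t\|^2\|v_t-u\|^2$. The same algorithm satisfies the corresponding full-matrix bound in terms of $\sum_t\langle g_t-h_t,v_t-u\rangle^2$. This answers both theoretical questions posed in *Primal Optimism in Online Optimization*. Our general theorem also allows unbounded domains and hints. A matching lower bound determines, including the leading constant, the trade-off between regret with perfect hints and regret with imperfect hints in both geometries.

## 1 BACKGROUND AND GOALS

In online linear optimization, a learner repeatedly chooses a point $z_t$ in a convex set $W$ and is then shown a gradient $g_t$. Its regret against $u\in W$ is

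$$R_T(u)=\sum_{t=1}^T\langle g_t,z_t-u\rangle .$$

Predictions $h_t$ of the gradients let the learner replace $\|g_t\|$ by $\|g_t-h_t\|$ in the usual bounds (Rakhlin & Sridharan, 2013). The paper *Primal Optimism in Online Optimization*, cited below as [PO], considers predictions $v_t$ of $u$ instead. For a domain of diameter $D$ and $\|g_t\|\le G$, its main theorem gives

$$R_T(u)\le\tilde O\left(GD+\sqrt{\textstyle\sum_t\|g_t\|^2\|v_t-u\|^2}\right).$$

With standard base algorithms, the additive term is $O(GD\log^2T)$, and the proof puts a factor $O(\log T)$ in front of the square root. (The printed statement has a factor of order $\sqrt{\log T}$, because a second such factor is dropped in its display (7).) [PO] asks whether primal and dual hints can be used together, and whether there is a full-matrix version.

More is known for two special hint sequences.

- **Fixed hints, $v_t=0$.** This is comparator-adaptive learning. Nearly optimal leading constants are known (Zhang et al., 2024), as are bounds with dual hints (Zhao et al., 2026).
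- **The learner's own iterates, $v_t=z_t$.** This case is treated by van Erven & Koolen (2016), Cutkosky & Orabona (2018) and Wang et al. (2020). Asgari (2026) and Yang et al. (2026) treat it with a single learner on a lifted domain.

The closest work to ours is Chen et al. (2021), who obtain full-matrix bounds with dual hints for each of these two sequences, up to logarithmic factors.

### 1.1 Our Goal: Both Kinds of Optimism, with the Right Constant

For *arbitrary* hints $v_t\in W$ and $\|g_t-h_t\|\le G$, we obtain the following two bounds simultaneously:

$$R_T(u)\le(1+o(1))\sqrt{\log T\,\textstyle\sum_t\|g_t-h_t\|^2\|v_t-u\|^2}+O(GD\log T),\tag{1}$$

$$R_T(u)\le(1+o(1))\sqrt{d\log T\,\textstyle\sum_t\langle g_t-h_t,v_t-u\rangle^2}+O(dGD\log T).\tag{2}$$

They follow from Theorem 2, which needs neither a diameter nor a horizon. Theorem 3 shows that both leading constants are optimal. Theorem 4 shows that a learner can keep these bounds while also retaining the guarantees for $v_t=z_t$, up to constant factors, however misleading the hints are.

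### 1.2 The Price as a Sum of Two Logarithms

Take $G=D=1$, and require regret at most $\epsilon$ when the hints and the comparator all equal the initial guess. We show that the best possible regret at total squared hint error $V$ is asymptotically

$$\sqrt{V\left(\log\frac V{\epsilon^2}+k\log\frac TV\right)},$$

where $k=1$ for the Euclidean error and $k=d$ for the full-matrix error.

Informally, the first logarithm pays for gathering enough evidence to leave a hint. It is already present for fixed hints. The second pays for following a hint that keeps moving. Arbitrary hints force the learner to pay both in full.

### 1.3 Paper Organization

Section 2 gives an application, and Section 3 explains the construction. Section 4 contains the algorithm, the theorems and the proof of the main bound. Section 5 discusses implementation and limitations. The remaining proofs are in the appendix.

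### 1.4 Setting and Notation

The set $W\subseteq\mathbb R^d$ is closed and convex. We translate it so that the initial guess is $0\in W$.

In round $t$, the learner receives $h_t$ and a number $G_t$, where $0<G_1\le G_2\le\cdots$. It plays $z_t\in W$, and then receives $g_t$ and $v_t\in\mathbb R^d$. Our only assumption is that $\delta_t=g_t-h_t$ satisfies $\|\delta_t\|\le G_t$. In particular, $v_t$ may depend on $z_t$ and $g_t$.

A subscript $1{:}t$ denotes a sum, and $\|x\|_M^2=x^\top Mx$. We use two *geometries*:

- **Euclidean:** $M_t=\|\delta_t\|^2I$ and $k=1$.
- **Full-matrix:** $M_t=\delta_t\delta_t^\top$, and $k$ is any positive integer with $k\ge\operatorname{rank}M_{1:T}$, such as $d$.

In both, $|\langle\delta_t,x\rangle|\le\|x\|_{M_t}\le\|\delta_t\|\|x\|$. We write

$$V_T(u)=\sum_{t=1}^T\|v_t-u\|_{M_t}^2,\qquad\beta_t=\max_{s\le t}\|\delta_s\|\|v_s\|,\qquad\beta_0=0 .$$

The letter $C$ denotes an absolute constant that may change between occurrences.

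## 2 APPLICATION: LAST-ITERATE ADAPTIVITY TO CURVATURE AND NOISE

Let $F$ be convex and differentiable, and let $W$ have diameter $D$. Following Cutkosky (2019a), query an unbiased gradient $g_t$ at the average $y_t=z_{1:t}/t$. Write $B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$, and set $y_0=y_1$. Since $z_t=y_t+(t-1)(y_t-y_{t-1})$, telescoping $t(F(y_t)-F(u))$ gives

$$T\,\mathbb E[F(y_T)-F(u)]=\mathbb E[R_T(u)-\mathcal B],\qquad\mathcal B=\sum_{t=1}^T\big[B_F(u,y_t)+(t-1)B_F(y_{t-1},y_t)\big].$$

As in [PO], take $v_t=y_t$. Suppose that $\|\delta_t\|\le G$ and $\mathbb EV_T(u)\le G^2D^2+\kappa\,\mathbb E\mathcal B$. Then (1) or (2), Jensen's inequality and $\sqrt{ab}-b\le a/4$ yield

$$\mathbb E[F(y_T)-F(u)]\le\left((1+o(1))\frac\kappa4+O(GD)\right)\frac{k\log T}T .$$

The algorithm does not need to know $\kappa$. Here are three cases.

- If $F$ is $\mu$-strongly convex and $h_t=0$, then $k=1$ and $\kappa=2G^2/\mu$.
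- If $h_t=0$ and $B_F(u,y)\ge\frac\alpha2\mathbb E\langle g,y-u\rangle^2$ for the stochastic gradient $g$ at $y$, then $k=d$ and $\kappa=2/\alpha$. This covers exp-concave sample losses.
- Suppose $F$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, and the gradient noise has norm at most $\sigma$. With $h_t=g_{t-1}$, we have $\|\delta_t\|^2\le8\sigma^2+4LB_F(y_{t-1},y_t)$ for $t\ge2$. Hence $k=1$ and $\kappa=16\sigma^2/\mu+4LD^2$.

In the last case only the noise is divided by $\mu$. This is a benefit of the kind [PO] anticipated from combining the two hints.

## 3 SKETCH OF APPROACH

### 3.1 Intuition for the Two Layers

Since $\sqrt{V\Lambda}=\inf_{\lambda>0}\left[\frac V{2\lambda}+\frac{\lambda\Lambda}2\right]$, it suffices to compete with every $\lambda$. We give each $\lambda$ an expert that runs optimistic follow-the-regularized-leader on

$$\langle g_t,w\rangle+\frac1{2\lambda}\|w-v_t\|_{M_t}^2 .$$

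These are the surrogate losses of van Erven & Koolen (2016) and Wang et al. (2020), centered at the hint.

We combine the experts with multi-scale exponential weights (Bubeck et al., 2017; Chen et al., 2021). Such weights are unchanged when one number is subtracted from every expert's loss. Chen et al. exploit the fact that this number may be chosen after the round. We choose $\langle\delta_t,v_t\rangle$.

For the sharp constant, the combination step must lose nothing to first order, whereas the correction term of Chen et al. carries a factor of 32. We use a potential for which the quadratic term already in the surrogate pays the entire second-order cost.

### 3.2 Removing the Diameter

Each expert works in a ball and tolerates losses in a limited range. As in Chen et al. (2021), experts are dropped when their range becomes too small.

A very large hint can arrive before we have dropped the affected experts. We replace such a hint by $0$. The sizes of the rejected hints grow geometrically, so rejecting them has a small total cost.

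## 4 ALGORITHM AND ANALYSIS

Fix parameters $\epsilon,r_0>0$, and let $\omega_i=\frac1{i(i+1)}$. An expert $a$ consists of a geometry and four positive integers $(i,l,j,n)$. Set

$$r_a=2^{i-1}r_0,\quad B_a=2^{l+1}G_1r_0,\quad\lambda_a=B_ae^{j/n},\quad\tau_a=\lambda_a+B_a,\quad q_a=\tfrac12\omega_i\omega_l\omega_j\omega_n .$$

The prior weights $q_a$ sum to one.

---

**Algorithm 1** Primal and Dual Optimism

Set $L_{0,a}=0$ for all $a$. For $t=1,2,\dots$:

1. Receive $h_t$ and $G_t$. Let $\mathcal K_t=\{a:B_a\ge G_tr_a+2\beta_{t-1}\}$.
2. For $a\in\mathcal K_t$, set
$$w_{t,a}=\mathop{\rm argmin}_{w\in W,\ \|w\|\le r_a}\ \frac{\lambda_a}{2r_a^2}\|w\|^2+\sum_{s<t}f_{s,a}(w)+\langle h_t,w\rangle .$$
3. Find the scalar $\xi_t$ for which $\sum_{a\in\mathcal K_t}p_{t,a}(\xi_t)=1$, where
$$p_{t,a}(\xi)=\frac{\epsilon q_a}{\tau_a}\exp\left(\frac{\xi-L_{t-1,a}-\langle h_t,w_{t,a}\rangle}{\tau_a}\right).$$
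4. Play $z_t=\sum_{a\in\mathcal K_t}p_{t,a}(\xi_t)w_{t,a}$. Receive $g_t$ and $v_t$.
5. Set $\tilde v_t=v_t$ if $\|\delta_t\|\|v_t\|\le2\beta_{t-1}$, and $\tilde v_t=0$ otherwise.
6. For $a\in\mathcal K_t$, with $M_t$ taken in the geometry of $a$, set
$$f_{t,a}(w)=\langle g_t,w\rangle+\frac{\|w-\tilde v_t\|_{M_t}^2}{2\lambda_a},\qquad L_{t,a}=L_{t-1,a}+f_{t,a}(w_{t,a}).$$

---

The sets $\mathcal K_t$ are nonempty and decreasing. Steps 1, 2 and 5 ensure that

$$\|\delta_t\|\,\|w_{t,a}-\tilde v_t\|\le B_a\qquad(a\in\mathcal K_t).\tag{3}$$

Lemma 5 shows that steps 3 and 4 are well defined. We begin with the most readable consequences of the main theorem.

**Corollary 1.** *Suppose $G_t=G$ for all $t$.*

*(a) Let $W$ have diameter at most $D$, and let all $v_t\in W$. With $r_0=D$ and $\epsilon=GD$, Algorithm 1 satisfies, for all $T\ge3$, all $u\in W$ and both geometries,*

$$R_T(u)\le\sqrt{kV_T(u)\,(\log T+C\log\log T)}+CkGD\log T .$$

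*(b) For arbitrary $W$ and $v_t$, taking $r_0=\epsilon/G$ gives*

$$R_T(u)\le\tilde O\left(\epsilon+\sqrt{G^2\|u\|^2+\textstyle\sum_t\|g_t-h_t\|^2\|v_t-u\|^2}\right),$$

*where the hidden factor is logarithmic in $T$, $G\|u\|/\epsilon$ and $V_T(u)/\epsilon^2$.*

*Proof.* Apply Theorem 2 with $V=V_T(u)$ and $E=G^2T$. In (a), $x=U/(GD)^2$ lies in $[1,T+1]$, so

$$\Lambda/k\le\log\big((e+T/x)(1+x)\big)+12\log\log(ex)\le\log T+C\log\log T .$$

In (b), the Euclidean error satisfies $\beta_T\le G\|u\|+\sqrt{V_T(u)}$. We may therefore take $GD=\epsilon+G\|u\|+\sqrt{V_T(u)}$. $\square$

**Theorem 2.** *Fix any $T$, any $u\in W$ and either geometry, and write $G=G_T$. Choose any numbers*

$$V\ge V_T(u),\qquad E\ge\sum_{t=1}^T\|\delta_t\|^2,\qquad D\ge\max\{r_0,\|u\|,\beta_T/G\}.$$

*Set $U=V+G^2D^2$, $\ell=\log\frac{eU}{G_1^2r_0^2}$ and*

$$\Lambda=k\log\left(e+\frac{D^2E}U\right)+\log\left(1+\frac U{\epsilon^2}\right)+12\log\ell .$$

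*Then Algorithm 1 satisfies*

$$R_T(u)\le\epsilon+\sqrt{V\big(\Lambda+Ck\log(2\Lambda/k)\big)}+CGD\Lambda .$$

*Proof.* We first bound the effect of step 5. If $v_t$ is rejected, the error in that round increases by

$$\|u\|_{M_t}^2-\|u-v_t\|_{M_t}^2\le2u^\top M_tv_t\le2G\|u\|\cdot\|\delta_t\|\|v_t\| .$$

The values $\|\delta_t\|\|v_t\|$ more than double from one rejected round to the next, so they sum to at most $2\beta_T$. Hence

$$\sum_{t=1}^T\|u-\tilde v_t\|_{M_t}^2\le V+4G^2D^2.\tag{4}$$

Now take an expert $a\in\mathcal K_T$ of the given geometry with $r_a\ge\|u\|$, and drop its subscript. Lemmas 5 and 6 in the appendix give

$$\sum_{t=1}^T\langle g_t,z_t\rangle\le\epsilon+L_T+\tau\left(\log\frac\tau{\epsilon q}-1\right),\tag{5}$$

$$L_T\le\sum_{t=1}^Tf_t(u)+\frac\lambda2+\frac{\tau^2}{2\lambda}\,k\log\left(1+\frac{r^2E}{k\lambda^2}\right).\tag{6}$$

Because $\lambda\ge B$, we have $\lambda/2\le\tau\le\tau^2/\lambda\le\lambda+3B$. Combining (4), (5) and (6) gives

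$$R_T(u)\le\epsilon+\frac{V+4G^2D^2}{2\lambda}+\frac{\lambda+3B}2\,J,\tag{7}$$

where

$$J=k\log\left(1+\frac{r^2E}{k\lambda^2}\right)+\log\left(1+\frac{\tau^2}{\epsilon^2}\right)+2\log\frac1q .$$

Next we choose the expert. Take the smallest $i$ and $l$ with $r\ge D$ and $B\ge4GD$. Then $r\le2D$ and $B\le8GD$. The expert belongs to $\mathcal K_T$, since $Gr+2\beta_T\le4GD$. Put

$$\rho=\Lambda/k\ge1,\quad n=\lceil\rho\rceil,\quad\lambda_0=\max\{B,\sqrt{V/\Lambda}\},\quad j=\lfloor n\log(\lambda_0/B)\rfloor+1 .$$

With these choices,

$$\lambda_0\le\lambda\le e^{1/n}\lambda_0\le(1+2/\rho)\sqrt{V/\Lambda}+eB.\tag{8}$$

We bound the three terms of $J$ in turn.

- We have $\lambda^2\ge U/(2\Lambda)$ and $r\le2D$. So the first term is at most $k\log(e+D^2E/U)+k\log(8\rho)$.
- We have $\tau\le2e\lambda_0\le16e\sqrt U$. So the second term is at most $\log(1+U/\epsilon^2)+C$.
- Each of $D/r_0$, $GD/(G_1r_0)$ and $\lambda_0/B$ is at most $\sqrt U/(G_1r_0)=e^{(\ell-1)/2}$. Thus $i,l\le2\ell$ and $j\le n\ell$. Since $1/q\le32(iljn)^2$ and $n\le2\rho$, the third term is at most $12\log\ell+8\log\rho+C$.

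Write $\chi=\log(2\rho)/\rho$, which is at most $1$. The three estimates give $J\le(1+C\chi)\Lambda$. Substituting this and (8) into (7) yields

$$R_T(u)\le\epsilon+(1+C\chi)\sqrt{V\Lambda}+CGD\Lambda .$$

Finally, $(1+C\chi)^2\le1+(2C+C^2)\chi$ and $\chi\Lambda=k\log(2\Lambda/k)$. $\square$

To state the lower bound, call an algorithm *$\epsilon$-consistent* if $R_T(0)\le\epsilon$ on every sequence whose primal hints are all zero.

**Theorem 3.** *Fix $d$ and exponents $0\le2\theta<\gamma<1$. Let $W$ be the unit ball, $G_t=1$, $h_t=0$, $\epsilon=T^\theta$ and $V=T^\gamma$. Take $k=1$ in the Euclidean geometry and $k=d$ in the full-matrix geometry. As $T\to\infty$,*

$$\inf_{\substack{\epsilon\text{-consistent}\\ \text{algorithms}}}\ \sup_{\substack{\|g_t\|\le1,\ v_t,u\in W\\ V_T(u)\le V}}R_T(u)=(1+o(1))\sqrt{V\left(\log\frac V{\epsilon^2}+k\log\frac TV\right)} .$$

*The lower bound holds even if $v_t$ is revealed before $z_t$, and it holds for randomized algorithms in expectation. Algorithm 1 with parameters $\epsilon/2$ and $r_0=1/T$ attains this value for every $\gamma$ and both geometries.*

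Letting $\theta\downarrow0$ shows that the leading constant in (1) cannot be reduced at any error level $T^\gamma$, even with an additive term $T^{o(1)}$. Letting also $\gamma\downarrow0$ shows that the constant in (2) is optimal.

Our last result protects against poor hints. It is the linear-optimization counterpart of a question that Chen et al. (2021) raise for experts.

**Theorem 4.** *In the setting of Corollary 1(a), suppose also that $\|g_t\|\le G$. There is an algorithm that satisfies the bound of Corollary 1(a) and, in both geometries,*

$$R_T(u)\le C\sqrt{k\log T\,\textstyle\sum_t\|z_t-u\|_{M_t}^2}+CkGD\log T .$$

## 5 DISCUSSION AND CONNECTIONS WITH AVERAGING

In the Euclidean geometry, $w_{t,a}$ is the projection onto the expert's domain of

$$\frac{\sum_{s<t}\|\delta_s\|^2\tilde v_s-\lambda_a(g_{1:t-1}+h_t)}{\lambda_a^2/r_a^2+\sum_{s<t}\|\delta_s\|^2}.$$

This is a weighted average of the hints, as in [PO], displaced by a gradient step.

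**A finite implementation.** For Corollary 1(a) with a known horizon, the proof selects only experts with $i=l=1$, $n=O(\log T)$ and $j=O(\log^2T)$. These are always active, and discarding the others does not affect the proof. The Euclidean experts share two vectors of state, so (1) needs $O(d+\log^3T)$ memory. Each round takes $O(\log^3T)$ projections and a scalar root search.

**Unknown gradient bounds.** On a bounded domain, the clipping method of Cutkosky (2019b) needs only an initial guess $G_1$. Set $G_{t+1}=\max\{G_t,\|\delta_t\|\}$ and supply the gradient $h_t+(G_t/G_{t+1})\delta_t$. This cannot increase $V_T(u)$. It changes the regret by at most $\operatorname{diam}(W)\sum_t(G_{t+1}-G_t)\le\operatorname{diam}(W)\,G_{T+1}$.

**Limitations.** The method of [PO] is a black-box reduction with one projection per round, and ours is not. Our lower bound concerns the leading term in fixed dimension. It does not determine the best additive term.

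## REFERENCES

- [PO] *Primal Optimism in Online Optimization.* Manuscript.
- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019a.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019b.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
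- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
- G. Wang, S. Lu, L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. UAI proceedings, 2020.
- W. Yang, M. Schliserman, P. Zhao, T. Koren, L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.
- Z. Zhang, H. Yang, A. Cutkosky, I. Paschalidis. Improving adaptive online learning using refined discretization. ALT, 2024.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

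## A APPENDIX: TECHNICAL RESULTS

**Lemma 5.** *Algorithm 1 is well defined, $z_t\in W$, and (5) holds for every $a\in\mathcal K_T$.*

*Proof.* Fix $t$. For $a\in\mathcal K_t$, we have $r_a\le\tau_a/G_1$ and $\tau_a\ge G_1r_0$. By (3), $|f_{s,a}(w_{s,a})|\le\|g_s\|r_a+B_a/2$ for $s\le t$. So for bounded $\xi$, the exponents in step 3 are bounded uniformly in $a$.

It follows that the sums of $p_{t,a}(\xi)$, of $\tau_ap_{t,a}(\xi)$ and of $p_{t,a}(\xi)w_{t,a}$ converge absolutely and locally uniformly. The first sum increases continuously and strictly from $0$ to $\infty$. Hence $\xi_t$ exists, and $z_t\in W$ because $W$ is closed and convex.

Put $\mathcal K_0=\mathcal K_1$ and define

$$Z_t(\xi)=\epsilon\sum_{a\in\mathcal K_t}q_ae^{(\xi-L_{t,a})/\tau_a}.$$

Fix any $\xi$, and abbreviate $p_a=p_{t,a}(\xi)$ and $w_a=w_{t,a}$. All sums over $a$ below run over $\mathcal K_t$. Discarding the dropped experts and using $e^x\ge1+x$ gives, for every $\xi'$,

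$$Z_{t-1}(\xi')\ge\sum_ap_a\big(\tau_a+\xi'-\xi+\langle h_t,w_a\rangle\big).\tag{9}$$

For $|x|\le B$ and $\tau=\lambda+B$, the power series of the logarithm gives

$$-\log\left(1-\frac x\tau\right)\le\frac x\tau+\frac{x^2}{2\tau^2(1-B/\tau)}=\frac1\tau\left(x+\frac{x^2}{2\lambda}\right).$$

By (3), this applies to $x_a=\langle\delta_t,w_a-\tilde v_t\rangle$. Since $x_a^2\le\|w_a-\tilde v_t\|_{M_t}^2$ in either geometry,

$$Z_t\big(\xi+\langle\delta_t,\tilde v_t\rangle\big)\le\sum_ap_a\tau_a\exp\left(-\frac{x_a+x_a^2/(2\lambda_a)}{\tau_a}\right)\le\sum_ap_a(\tau_a-x_a).\tag{10}$$

Now take $\xi=\xi_t$, so that $\sum_ap_a=1$, and let $\Psi_t=\sup_{\xi'}[\xi'-Z_t(\xi')]$. Inequalities (9) and (10) give

$$\Psi_{t-1}\le\xi_t-\sum_ap_a\tau_a-\langle h_t,z_t\rangle,\qquad\Psi_t\ge\xi_t-\sum_ap_a\tau_a+\langle\delta_t,z_t\rangle .$$

Therefore $\langle g_t,z_t\rangle\le\Psi_t-\Psi_{t-1}$. Taking $\xi'=0$ shows that $\Psi_0\ge-\epsilon$. Keeping only expert $a$ in $Z_T$ and maximizing over $\xi'$ shows that

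$$\Psi_T\le L_{T,a}+\tau_a\left(\log\frac{\tau_a}{\epsilon q_a}-1\right).$$

Summing over $t$ proves (5). $\square$

The next lemma is the log-determinant argument of Hazan et al. (2007), with dual hints added and constants tracked.

**Lemma 6.** *If an expert satisfies (3) in rounds $1,\dots,T$, then (6) holds for every $u\in W$ with $\|u\|\le r$.*

*Proof.* Let $F_t(w)=\frac\lambda{2r^2}\|w\|^2+\sum_{s\le t}f_s(w)$. All minima below are over the expert's domain. The Hessian of $F_t$ is $A_t/\lambda$, where $A_t=(\lambda/r)^2I+M_{1:t}$. Also,

$$\nabla F_t(w_t)=\big[\nabla F_{t-1}(w_t)+h_t\big]+\zeta_t,\qquad\zeta_t=\delta_t+M_t(w_t-\tilde v_t)/\lambda .$$

By the optimality of $w_t$, the bracket has nonnegative inner product with $w-w_t$ for every feasible $w$. Expanding $F_t$ around $w_t$ and completing the square therefore gives

$$\min F_t\ge F_t(w_t)-\frac\lambda2\zeta_t^\top A_t^{-1}\zeta_t\ge\min F_{t-1}+f_t(w_t)-\frac\lambda2\zeta_t^\top A_t^{-1}\zeta_t .$$

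Summing over $t$, with $\min F_0=0$ and $\min F_T\le F_T(u)$, we obtain

$$L_T\le\sum_tf_t(u)+\frac\lambda2+\frac\lambda2\sum_t\zeta_t^\top A_t^{-1}\zeta_t .$$

In the Euclidean geometry, $A_t$ is a multiple of $I$, and $\|\zeta_t\|\le(\tau/\lambda)\|\delta_t\|$ by (3). In the full-matrix geometry, (3) gives $\zeta_t=c_t\delta_t$ with $|c_t|\le\tau/\lambda$. In both cases,

$$\zeta_t^\top A_t^{-1}\zeta_t\le(\tau/\lambda)^2\,\delta_t^\top A_t^{-1}\delta_t .$$

Let $m_t$ be the common eigenvalue of $A_t$ in the first case, and $\det A_t$ in the second. Then

$$\delta_t^\top A_t^{-1}\delta_t=1-m_{t-1}/m_t\le\log(m_t/m_{t-1}).$$

Finally, $\log(m_T/m_0)\le k\log(1+r^2E/(k\lambda^2))$. This is immediate in the first case. In the second it follows from concavity of the logarithm, since $M_{1:T}$ has rank at most $k$ and trace at most $E$. $\square$

## B PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* For the upper bound, first suppose that $u$ and all hints are zero. Theorem 2, with error $0$ and $D=1/T$, gives regret at most $\epsilon/2+O(\log T/T)$. So the algorithm is $\epsilon$-consistent for large $T$. For general hints, take $D=1$ and $E=T$. Then

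$$\Lambda=\log(V/\epsilon^2)+k\log(T/V)+O(\log\log T),$$

and the additive terms in Theorem 2 are $o(\sqrt V)$.

The lower bound joins a wealth argument in the style of Streeter & McMahan (2012) to a walk with steps of size $1/t$, like those in lower bounds for strongly convex games (Abernethy et al., 2008). Replacing each play by its expectation, we may assume that the algorithm is deterministic.

Set

$$N=\lfloor T/k\rfloor,\qquad n=\lceil16kV\rceil,\qquad H=\sum_{t=n+1}^N\frac1t=\log(T/V)+O(1).$$

We use $k$ blocks of $N$ rounds, and set gradients and hints to zero in any remaining rounds. In block $c$, all gradients and hints lie on coordinate axis $c$, so we describe them as scalars. When $k=1$, the comparator also lies on that axis and the two geometries agree. It therefore suffices to control the full-matrix error.

**Step 1: a large gradient sum that the learner cannot exploit.** For the first $n$ rounds, use zero hints and independent uniform signs as gradients. Let $S_n$ be their sum, and let

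$$X=\epsilon-\sum_{t\le n}\langle g_t,z_t\rangle .$$

Any such prefix can be continued with zeros, so consistency implies $X\ge0$. Also $\mathbb EX=\epsilon$.

Put $x=\sqrt{\log(V/\epsilon^2)}$. The local de Moivre–Laplace theorem states that $\Pr(S_n=m)\sim\sqrt{2/(\pi n)}\,e^{-m^2/(2n)}$, uniformly for $m\equiv n\pmod2$ in any range $|m|=o(n^{2/3})$. Hence the event $x-1\le S_n/\sqrt n\le x$ has probability $\Omega(e^{-x^2/2})=\Omega(\epsilon/\sqrt V)$.

Some sequence in this event therefore has $X=O(\sqrt V)$. Fix it as the start of block 1. The learner's loss on it is at least $-O(\sqrt V)$.

Every other block starts with $n$ rounds of zero gradients and hints, so that $S_n=0$ there. For block $c$, define $K_c=S_n^2/n+H$. Then

$$K:=\sum_cK_c=(1+o(1))\big(\log(V/\epsilon^2)+k\log(T/V)\big).$$

Set $\eta^2=V/\big(K+k(K^{2/3}+2)\big)$.

**Step 2: moving hints.** Within a block, draw fresh uniform signs $\sigma_t$ for $n<t\le N$, and define

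$$S_t=S_{t-1}+\sigma_t,\qquad a_n=-\frac{\eta S_n}n,\qquad a_t=a_{t-1}-\frac{\eta\sigma_t}t,\qquad Y_t=\sum_{s=n+1}^t\frac{2\sigma_sS_{s-1}}s .$$

Let $\nu$ be the first $t$ at which $Y_t>K^{2/3}$ or $|a_t-a_n|>1/(4\sqrt k)$. If there is no such $t$, let $\nu=N$.

In rounds $n<t\le\nu$, use gradient $\sigma_t$ and hint $a_{t-1}$. Afterwards use zeros. Each hint is determined before its round. Set the comparator's coordinate to $u_c=a_\nu$, and set any unused coordinates to zero.

**Step 3: every outcome is admissible.** Both $|a_n|$ and each step $\eta/t$ are at most $\sqrt{V/n}\le1/(4\sqrt k)$. Thus $|a_t|\le3/(4\sqrt k)$ for $t\le\nu$, so the hints and $u$ lie in $W$.

The block contributes at most $Q_\nu$ to $V_T(u)$, where

$$Q_t=na_t^2+\sum_{s=n+1}^t(a_t-a_{s-1})^2 .$$

Induction gives $na_t+\sum_{s=n+1}^t(a_t-a_{s-1})=-\eta S_t$. Expanding the squares then gives

$$Q_t=Q_{t-1}+\eta^2\,\frac{1+2\sigma_tS_{t-1}}t,\qquad Q_n=\frac{\eta^2S_n^2}n .$$

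The increments of $Y$ are at most $2$, so $Q_\nu\le\eta^2(K_c+K^{2/3}+2)$. Summing over blocks proves $V_T(u)\le V$.

**Step 4: the expected regret.** The processes $Y_t$ and $a_t-a_n$ are martingales, with

$$\mathbb EY_N^2\le4\sum_{s=n+1}^N\frac{S_n^2+s}{s^2}\le4K_c,\qquad\mathbb E(a_N-a_n)^2\le\frac{\eta^2}n .$$

Kolmogorov's maximal inequality gives

$$\Pr(\nu<N)\le4K^{-1/3}+16k\eta^2/n\le4K^{-1/3}+K^{-1}=o(1).$$

The process $-S_ta_t-\eta\sum_{s=n+1}^t1/s$ is also a martingale, and it starts at $\eta S_n^2/n$. By optional stopping,

$$\mathbb E[-S_\nu a_\nu]\ge\eta\big(S_n^2/n+H\Pr(\nu=N)\big)=(1-o(1))\eta K_c .$$

The comparator's loss in the block is $S_\nu a_\nu$. The learner's expected loss in every random round is zero. Therefore

$$\mathbb ER_T(u)\ge(1-o(1))\eta K-O(\sqrt V)=(1-o(1))\sqrt{VK}.$$

Some admissible outcome has at least this regret. $\square$

*Proof of Theorem 4.* We use an asymmetric combination, in the spirit of Sani et al. (2014). Run Algorithm 1 on the observed data and call its outputs $x_t$. Write $z_t$ for the new algorithm's plays, and $\hat L_t=\sum_{s\le t}\langle g_s,z_s\rangle$.

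Run a second family of experts, in both geometries, with $i=l=n=1$ and $j\ge1$. These experts use $z_t$ in place of $\tilde v_t$. They always satisfy (3), so none is dropped. Below, $p_{t,a}$, $w_{t,a}$, $L_{t,a}$ and $Z_t$ refer to this family. Define

$$z(\xi)=\frac{x_t+\sum_ap_{t,a}(\xi)w_{t,a}}{1+\sum_ap_{t,a}(\xi)}\in W .$$

This function is continuous and bounded. By the intermediate value theorem, some $\xi$ satisfies $\xi=\hat L_{t-1}+\langle h_t,z(\xi)\rangle$. Play $z_t=z(\xi)$.

Inequalities (9) and (10) did not require the weights to sum to one. Apply them with $\xi'=\hat L_{t-1}$, noting that $\xi+\langle\delta_t,z_t\rangle=\hat L_t$:

$$Z_t(\hat L_t)-Z_{t-1}(\hat L_{t-1})\le\sum_ap_{t,a}(\xi)\langle g_t,z_t-w_{t,a}\rangle=\langle g_t,x_t-z_t\rangle .$$

Since $Z_0(0)\le\epsilon=GD$, summing gives

$$Z_T(\hat L_T)+\sum_t\langle g_t,z_t-x_t\rangle\le GD .$$

As $Z_T\ge0$, the regret exceeds that of Algorithm 1 by at most $GD$. This proves the first claim.

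The same display gives $Z_T(\hat L_T)\le(T+1)GD$. Hence $\hat L_T\le L_{T,a}+\tau_a\log((T+1)/q_a)$ for every $a$. Let $V'=\sum_t\|z_t-u\|_{M_t}^2$, which is at most $G^2D^2T$. For $j=O(\log T)$, Lemma 6 now yields

$$R_T(u)\le\frac{V'}{2\lambda_a}+C\lambda_ak\log T .$$

Choose $\lambda_a=4GDe^j$ within a factor $e$ of $\max\{4GD,\sqrt{V'/(k\log T)}\}$. This choice has $j=O(\log T)$ and proves the second claim. $\square$
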